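\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Weak Error of Continuous Approximations to Stochastic Gradient Descent with Momentum Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu proposed to approximate momentum-based Stochastic Gradient Descent (SGD), with scheduled coordinate-wise parameters, by a differential equation for the pair of consecutive iterates. We determine how accurate such an approximation can be. For learning rate of order $h$ and momentum $1-\Theta(\delta)$, where $\sqrt h\le\delta\le1$, the optimal weak error has exact order $h^2/\delta$. The lower bound holds for every smooth problem with nonzero gradient noise, and for every Markov model with Lipschitz drift and bounded moments, whatever martingale drives it. An explicit equation attains the bound. For fixed momentum, second order is therefore the limit even for a quadratic loss with Gaussian noise, where SGD without momentum has an exact diffusion model.
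\end{abstract}

\section{Introduction}
This paper determines how closely a continuous-time process can follow SGD with momentum. Given i.i.d.\ samples $\gamma(n)$ and $H_\gamma=-\nabla f_\gamma$, the Heavy Ball Method is
\begin{equation}\label{hb}
\chi_{n+1}=\chi_n+hU_nH_{\gamma(n)}(\chi_n)+\zeta_n(\chi_n-\chi_{n-1}).
\end{equation}
The learning rate $hU_n$ and the momentum $\zeta_n$ are diagonal matrices that follow schedules, and $I-\zeta_n$ has order $\delta$.

Li, Tai and E \cite{LTE} approximate \eqref{hb} by a Stochastic Differential Equation (SDE) with weak error $\Oh(\eta^2)$ when $h=\eta^2$ and $\delta=\eta$. Building on \cite{AP}, Lu \cite{Lu} treats $\delta=1$ with schedules. He passes to the pair $(\chi_n,\chi_{n-1})$, states approximations of first and second order, and indicates that the technique extends to higher orders. Wang et al.\ \cite{Wang} compare \eqref{hb} with plain SGD in the intermediate range. Without noise, or conditionally on the samples, piecewise ODE approximations of every order exist \cite{CS}.

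Two obstructions are known when noise is present. First, matching power series in the step size leads to overdetermined equations beyond second order \cite{Shardlow,LSZH}. This concerns a particular ansatz, and it does not apply to every problem. Second, sampling a controllable linear SDE gives nondegenerate one-step noise \cite{GL}, so that a Gaussian autoregression of order two is not an exact discretization of a linear second order SDE \cite{Ferretti}. This is the work closest to ours. It concerns exact representation by linear Gaussian models, and \cite{Ferretti} leaves nonlinear processes open.

We prove a quantitative, nonlinear form of the second obstruction and show that it alone determines the optimal error, which is $\Theta(h^2/\delta)$. The optimal order is thus two in the setting of \cite{Lu} and three in the setting of \cite{LTE}, for each individual problem. To our knowledge, neither the lower bound nor a model attaining this rate was known.

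The reason for the bound is that the second half of the pair $(\chi_n,\chi_{n-1})$ repeats the first half one step later. An SDE with Lipschitz drift cannot contain a delayed copy of its own noisy coordinate. It must add variance of order $h^2$ in each step, and these additions accumulate over $1/\delta$ steps.

Section \ref{prelim} fixes the setting and Section \ref{main} states the results. The lower and upper bounds are proved in Sections \ref{lower} and \ref{upper}. Section \ref{position} treats test functions of a single iterate.

\section{Preliminaries}\label{prelim}
Fix $T>0$. For $\sqrt h\le\delta\le1$ put
\[
\eps=h/\delta,\qquad \mu=\eps/\delta,\qquad N=T/\eps .
\]
Here $\eps$ is the effective learning rate, so $N$ steps move the iterates a distance of order one. We have $\eps\le\sqrt h\le\delta$, $\eps\le\mu\le1$ and $h^2/\delta=\eps^2\delta$. \emph{Time is measured in steps.} Constants $c,C>0$ never depend on $h$ or $\delta$.

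\subsection{Spaces}
The state is $y=(x,w)\in\R^{2d}$, where $x=\chi_n$ and $w=(\chi_n-\chi_{n-1})/\delta$. These are the coordinates of \cite{LTE} when $\delta=\sqrt h$, and a fixed linear image of those of \cite{Lu} when $\delta=1$. The Euclidean norm of the pair $(\chi_n,\chi_{n-1})$ is
\[
|y|_*=(|x|^2+|x-\delta w|^2)^{1/2},
\]
which is comparable to $|x|+\delta|w|$. The typical size of $w$ is $\mu$, so we measure growth with the weight
\[
\rho(y)=1+|x|+|w|/\mu\ \ge\ 1+|y|.
\]
Fix any integers $\ell\ge4$ and $\kappa\ge2$. Test functions $g\in C^\ell(\R^{2d})$ carry the norm
\[
\|g\|=\max_{|\alpha|\le\ell}\ \sup_y\frac{|\partial_\alpha g(y)|}{1+|y|^\kappa}.
\]
For a random vector $\xi$ we write $\|\xi\|_p=(\E|\xi|^p)^{1/p}$.

\subsection{Assumptions}
\begin{enumerate}
\item[(A1)] $U_t=u(\eps t)$ and $\zeta_t=I-\delta(I-v(\eps t))$. The functions $u,v$ on $\R$ are diagonal and smooth, with bounded derivatives of each order. The entries of $u$ lie in $(0,1]$ and those of $v$ lie in $[a,1-a]$, where $a>0$.
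\item[(A2)] The vector fields $H_\gamma$, $\gamma\in\Gamma$, are smooth and depend measurably on $\gamma$. For each $j\ge1$, $\sup_{\gamma,x}|\nabla^jH_\gamma(x)|<\infty$. All moments of $H_\gamma(0)$ are finite.
\item[(A3)] Let $\bar H(x)$ and $\Sigma(x)$ be the mean and covariance of $H_\gamma(x)$. Then $\Sigma(x_*)\ne0$ for some $x_*$.
\end{enumerate}
The entries of $\zeta_t$ lie in $[a,1-a\delta]$. A step of \eqref{hb} at time $t$ reads $w'=\zeta_tw+\eps U_tH_\gamma(x)$, $x'=x+\delta w'$. Equivalently,
\begin{equation}\label{chain}
y'=M_ty+\eps BU_tH_\gamma(x),\qquad
M_t=\begin{pmatrix}I&\delta\zeta_t\\0&\zeta_t\end{pmatrix},\qquad
B=\begin{pmatrix}\delta I\\ I\end{pmatrix}.
\end{equation}
For real $t$, let $y_n=(x_n,w_n)$ be this chain started from $y$, with steps at times $t,t+1,\dots$, and let $S_t^ng(y)=\E g(y_n)$. We also use the familiar auxiliary iterate (see e.g.\ \cite{Wang})
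\[
\pi_ty=x+K_tw,\qquad K_t=\zeta_t(I-v(\eps t))^{-1}.
\]
It satisfies $\pi_tM_t=\pi_t$, $|K_t|\le C$ and $|\dot K_t|\le C\eps$.

\begin{lemma}\label{deriv}
Let $n\le N$ and $\|g\|\le1$.
\begin{enumerate}
\item We have $\|y_n\|_p\le C_p(1+|y|)$, and the derivatives of $y\mapsto y_n$ of orders $1,\dots,\ell$ are bounded by $C$. In particular $\|S^n_tg\|\le C$.
\item If $\pi_t\omega=0$, then
$|\nabla^2S_t^ng(y)[\omega,\omega]|\le C(e^{-a\delta n}+\mu)|\omega|^2(1+|y|^\kappa)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The linear change of variables $\tilde y_k=(\pi_{t+k}y_k,w_k)$ is bounded, with bounded inverse. It turns \eqref{chain} into
\[
\tilde y_{k+1}=\operatorname{diag}(I,\zeta_{t+k})\,\tilde y_k+\eps\Psi_k(\tilde y_k),
\]
where $\Psi_k$ has bounded derivatives of each positive order and $\Psi_k(0)$ has bounded moments. Since $(1+C\eps)^N\le C$, the discrete Gronwall inequality gives part 1, by induction on the order of the derivative.

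In part 2, $\omega$ becomes $(0,\omega')$, and we may take $|\omega'|=1$. The vector $p_k=(0,\zeta_{t+k-1}\cdots\zeta_t\omega')$ has norm at most $e^{-a\delta k}$. The difference $r_k=\partial_\omega\tilde y_k-p_k$ satisfies $r_0=0$ and $|r_{k+1}|\le(1+C\eps)|r_k|+C\eps|p_k|$, so $|r_k|\le C\mu$. Differentiating again gives
\[
|\partial_\omega^2\tilde y_n|\le C\eps\sum_{k<n}|\partial_\omega\tilde y_k|^2\le C\mu .
\]
The chain rule finishes the proof.
\end{proof}

\section{Main Theorem}\label{main}
\begin{definition}
Let $L,q\ge1$. An $(L,q)$-model is a Markov family $Y_t=(X_t,W_t)$ on $\R^{2d}$ which, started from $y$ at time $s\in[0,N]$, satisfies
\[
Y_t=y+\int_s^tb(r,Y_r)\,dr+\M_t,\qquad s\le t\le N.
\]
Here $\M$ is a c\`adl\`ag square-integrable martingale, $b$ is measurable, $b(\cdot,0)$ is bounded, and
\begin{enumerate}
\item[\textnormal{(M1)}] $|b(t,y)-b(t,y')|_*\le L|y-y'|_*$,
\item[\textnormal{(M2)}] $\E_{s,y}\,\rho(Y_t)^{2q}\le L\rho(y)^{2q}$.
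\end{enumerate}
Its weak error is
\[
\Err=\sup\frac{|\E_{s,y}\,g(Y_{s+n})-S^n_sg(y)|}{\rho(y)^q},
\]
taken over $\|g\|\le1$, $y\in\R^{2d}$, real $s\ge0$ and integers $n\ge0$ with $s+n\le N$.
\end{definition}

Subject to these conditions, a model may depend on $h$ and $\delta$ in any way. Its noise may be degenerate, irregular in the state, or made of jumps. On the time scale of \cite{Lu}, where a step lasts $h$, condition (M1) allows stiff drifts with Lipschitz constant $L/h$.

\begin{theorem}\label{thm}
Assume \textnormal{(A1)--(A3)}.
\begin{enumerate}
\item For all $L,q\ge1$ there are $c,h_0>0$ such that, for $h\le h_0$ and $\sqrt h\le\delta\le1$, every $(L,q)$-model satisfies
\[
\Err\ge c\,h^2/\delta .
\]
\item There are $L,q,C,h_0$ such that, for $h\le h_0$ and $\sqrt h\le\delta\le1$, the Poisson-driven equation \eqref{sde} is an $(L,q)$-model with
\[
\Err\le C\,h^2/\delta .
\]
If $\delta=1$, or if the third central moments of $H_\gamma(x)$ vanish for all $x$, the same holds with Gaussian driving noise.
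\end{enumerate}
\end{theorem}

When $\delta=1$, the barrier already appears in the first two moments of the iterate.

\begin{theorem}\label{thmpos}
Assume \textnormal{(A1)--(A3)} and $\delta=1$. Part 1 of Theorem \ref{thm} remains true if the supremum defining $\Err$ is taken only over the test functions $x^i$ and $(x^i)^2$, $1\le i\le d$.
\end{theorem}

\begin{remark}
Theorem \ref{thmpos} is an effect of momentum. Take $d=1$, $u=1$ and $H_\gamma(x)=-x+\gamma$, with $\gamma$ standard Gaussian. For $\zeta=0$ the iterates are exactly a sampled Ornstein--Uhlenbeck process. For each fixed $\zeta\in(0,1)$ the error is at least $ch^2$.
\end{remark}

\begin{remark}
For constant schedules and time-homogeneous models, the supremum over $s$ can be dropped. In general it expresses that the model is built from the schedules and does not know where the grid lies. A process that knows the grid could move linearly to the mean of the next iterate, then add the noise as a jump at the next integer, and so copy the algorithm.
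\end{remark}

\begin{remark}
Part 2 cannot be taken from \cite{Lu}, even for $\delta=1$. The second order equation there is the usual modified equation, applied to a lifted field whose derivative has size $1/h$. For $H=0$ and constant $\zeta$, it multiplies $w$ in each step by $\exp(-(1-\zeta)-(1-\zeta)^2/2)\ne\zeta$. Its error after one step therefore has order $|w|$.
\end{remark}

\section{Lower Bound}\label{lower}
Let $Z_t=X_t-\delta W_t$ be the model's version of the previous iterate, and define the \emph{lag defect}
\[
D_t=Z_t-X_{t-1}=X_t-X_{t-1}-\delta W_t .
\]
The corresponding quantity for the chain is zero. We show that noise forces $D$ to be large, while weak accuracy forces it to be small:
\[
\boxed{\text{Lemma \ref{var}}}\longrightarrow\boxed{\text{Proposition \ref{lag}}}\longrightarrow\boxed{\text{Theorem \ref{thm}, part 1}}\longleftarrow\boxed{\text{Lemma \ref{small}}}
\]
Write $\hat Y=(X,Z)$, and let $\hat b=(b^X,b^Z)$ and $\hat\M=(\M^X,\M^Z)$ be its drift and martingale part. By (M1), $\hat b$ is $L$-Lipschitz in the Euclidean norm of $\hat Y$. The model starts at time $0$ and has filtration $(\F_t)$. Put
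\[
\V_t(\xi)=\E\bigl|\xi-\E[\xi|\F_t]\bigr|^2 .
\]
Let $m^X$ be the measure with $m^X((s,t])=\E|\M_t^X-\M^X_s|^2$, define $m^Z$ likewise, and set $m=m^X+m^Z$.

\begin{lemma}\label{var}
For $t\le r$ we have $\V_t(\hat b(r,\hat Y_r))\le L^2\V_t(\hat Y_r)$ and
\[
e^{-2L(r-t)}m((t,r])\le\V_t(\hat Y_r)\le e^{2L(r-t)}m((t,r]).
\]
\end{lemma}
\begin{proof}
For the first claim, compare $\hat b(r,\hat Y_r)$ with the $\F_t$-measurable vector $\hat b(r,\E[\hat Y_r|\F_t])$. Next, let $Y^\circ_r$ and $b^\circ_r$ be $\hat Y_r$ and $\hat b(r,\hat Y_r)$ minus their conditional expectations given $\F_t$. Then $Y_r^\circ=\int_t^rb^\circ_s\,ds+\hat\M_r-\hat\M_t$. Integration by parts gives
\[
\V_t(\hat Y_r)=m((t,r])+2\int_t^r\E\langle Y_s^\circ,b_s^\circ\rangle\,ds
=m((t,r])+\int_t^r\lambda(s)\V_t(\hat Y_s)\,ds,
\]
with $|\lambda|\le2L$ by the first claim. Hence $\V_t(\hat Y_r)=\int_{(t,r]}\exp(\int_s^r\lambda)\,m(ds)$.
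\end{proof}

\begin{proposition}[Lag inequality]\label{lag}
Let $5\le n\le N$ be an integer, and suppose that the numbers $\sigma_k^2=\V_k(\hat Y_{k+1})$, $0\le k<n$, are not all zero. Then
\[
\int_1^n\E|D_t|^2\,dt\ \ge\ \frac{1}{512L^2e^{10L}}\cdot
\frac{\bigl(\sum_{k=2}^{n-3}\sigma_k^2\bigr)^2}{\sum_{k=0}^{n-1}\sigma_k^2}.
\]
\end{proposition}
\begin{proof}
For $t\in[0,n-2]$ and $r\in(0,1]$ we have $D_{t+1+r}-D_{t+1}=\Delta+\Delta'$, where
\begin{align*}
\Delta&=(\M^Z_{t+1+r}-\M^Z_{t+1})-(\M^X_{t+r}-\M^X_t),\\
\Delta'&=\int_{t+1}^{t+1+r}b^Z(s,\hat Y_s)\,ds-\int_t^{t+r}b^X(s,\hat Y_s)\,ds .
\end{align*}
The two martingale increments belong to disjoint intervals, so they are orthogonal. Thus
\[
\V_t(\Delta)=m^X((t,t+r])+m^Z((t+1,t+1+r]).
\]
Lemma \ref{var} and Minkowski's inequality give $\V_t(\Delta')\le4r^2L^2e^{4L}m((t,t+2])$. Therefore
\[
\V_t(\Delta)\le4\E|D_{t+1+r}|^2+4\E|D_{t+1}|^2+8r^2L^2e^{4L}m((t,t+2]).
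\]
Let $\mathcal I$ be the integral in the statement, $m_1=m((2,n-2])$ and $m_2=m((0,n])$. Integrating over $t$ and using Fubini's theorem, we obtain
\[
rm_1\le8\mathcal I+16r^2L^2e^{4L}m_2 .
\]
If $m_1>0$, the choice $r=m_1/(32L^2e^{4L}m_2)$ gives $\mathcal I\ge m_1^2/(512L^2e^{4L}m_2)$. This bound is trivial if $m_1=0$. Finally, Lemma \ref{var} gives $m_1\ge e^{-2L}\sum_{k=2}^{n-3}\sigma_k^2$ and $m_2\le e^{2L}\sum_{k<n}\sigma_k^2$.
\end{proof}

From now on the model starts at $(x_*,0)$. By (M2) and the Markov property,
\begin{equation}\label{markov}
\E\rho(Y_t)^{2q}\le C,\qquad
\bigl|\E[g(Y_{t+k})|\F_t]-S_t^kg(Y_t)\bigr|\le\Err\|g\|\rho(Y_t)^q .
\end{equation}
Applying \eqref{markov} to one step would give $\E|D_t|^2\le C\Err$. The next lemma gives the same bound for the sum of $1/\delta$ such terms.

\begin{lemma}\label{small}
Suppose that $\Err\le\delta$, $n\le9/\delta$ and $n+1\le N$. Then for every $s\in[0,1]$,
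\[
\sum_{k=1}^n\E|D_{s+k}|^2\le C\Err .
\]
\end{lemma}
\begin{proof}
The sum of the defects telescopes:
\[
\bar D:=\sum_{k=1}^nD_{s+k}=X_{s+n}-X_s-\delta\sum_{k=1}^nW_{s+k}.
\]
This is a linear combination of states whose coefficients have total size at most $2+\delta n\le11$. The same combination vanishes for the chain $(y_k)$ started from $Y_s$ at time $s$.

We first compare second moments. For $0\le j\le k\le n$ and coordinates $i,i'$, let $g(y)=y^i\,(S_{s+j}^{k-j}y^{i'})(y)$. By Lemma \ref{deriv}, $\|g\|\le C$. Two applications of \eqref{markov} give
\[
\bigl|\E Y^i_{s+j}Y^{i'}_{s+k}-\E g(Y_{s+j})\bigr|\le C\Err,\qquad
\bigl|\E g(Y_{s+j})-\E S_s^jg(Y_s)\bigr|\le C\Err .
\]
Moreover $\E S_s^jg(Y_s)=\E y_j^iy_k^{i'}$. Expanding the square therefore gives $\E|\bar D|^2\le C\Err$.

Now consider the martingale $\bar D_k=\E[\bar D|\F_{s+k}]=\sum_{j=1}^kD_{s+j}+r_k$, where
\[
r_k=\E\Bigl[X_{s+n}-X_{s+k}-\delta\sum_{j=k+1}^nW_{s+j}\Bigm|\F_{s+k}\Bigr].
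\]
This expression also vanishes for the chain, so \eqref{markov} gives $\E|r_k|^2\le C\Err^2$. We have $D_{s+k}=(\bar D_k-\bar D_{k-1})-r_k+r_{k-1}$. By orthogonality of martingale increments,
\[
\sum_{k=1}^n\E|D_{s+k}|^2\le2\E|\bar D|^2+Cn\Err^2\le C\Err .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm}, Lower Bound}\label{lowerproof}
We may assume $\Err\le\vartheta\eps^2\delta$ for a small constant $\vartheta\in(0,1)$, since otherwise there is nothing to prove. Let $n=8+\lfloor\tau/\delta\rfloor$, where $\tau\in(0,1)$ is another small constant. Then $(n+1)\eps\le\tau+9\eps$, so Lemma \ref{small} applies when $\tau$ and $h_0$ are small.

For the chain started at $(x_*,0)$, Lemma \ref{deriv} gives $\|w_k\|_2\le C\eps\sum_j(1-a\delta)^j\le C\mu$. Hence $\|x_k-x_*\|_2\le Ck\eps$, and by \eqref{markov},
\[
\E|X_k-x_*|^2\le C(\tau+9\eps)^2+C\Err,\qquad k\le n.
\]
The function $\operatorname{tr}[u(\theta)\Sigma(x)u(\theta)]$ is continuous and nonnegative, grows at most quadratically in $x$, and is positive at $(\theta,x)=(0,x_*)$. By Chebyshev's inequality we can fix $\tau$ and $h_0$ so that
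\begin{equation}\label{noise}
c\le\E\operatorname{tr}[U_k\Sigma(X_k)U_k]\le C,\qquad k\le n.
\end{equation}
Applying \eqref{markov} to $w^i$ and $(w^i)^2$ gives
\[
\bigl|\V_k(W_{k+1})-\eps^2\,\E\operatorname{tr}[U_k\Sigma(X_k)U_k]\bigr|\le C\Err .
\]
For small $\vartheta$ it follows that $ch^2\le\V_k(\delta W_{k+1})\le Ch^2$.

Since $\delta W=X-Z$, we get $\sigma_k^2\ge ch^2$. On the other hand, $Z_{k+1}=X_k+D_{k+1}$ and $X_{k+1}=Z_{k+1}+\delta W_{k+1}$, so $\sigma_k^2\le3\E|D_{k+1}|^2+Ch^2$. Lemma \ref{small} and the bound $\Err\le nh^2/\tau$ then give $\sum_{k<n}\sigma_k^2\le Cnh^2$.

Integrate Lemma \ref{small} over $s\in[0,1]$ and apply Proposition \ref{lag}. As $n-4\ge n/2$ and $n\ge\tau/\delta$,
\[
C\Err\ \ge\ \int_1^n\E|D_t|^2\,dt\ \ge\ c\,nh^2\ \ge\ c\,\tau h^2/\delta .
\]
This proves part 1. \qed

\section{SDE Approximation}\label{upper}
We now build a model whose only significant one-step error is an excess variance of order $h^2$. We place this variance in $\ker\pi_t$, where Lemma \ref{deriv} damps it. The proof is organized as follows:
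\[
\boxed{\text{Lemmas \ref{flow}, \ref{structure}}}\longrightarrow\boxed{\text{Lemmas \ref{moments}, \ref{onestep}}}\longrightarrow\boxed{\text{Theorem \ref{thm}, part 2}}\longleftarrow\boxed{\text{Lemma \ref{deriv}}}
\]
In this section, $\Oh(r)$ denotes a quantity bounded by $Cr$ times a fixed power of $\rho(y)$, where $y$ is the starting point. For random quantities the bound is meant in every $L_p$. In particular $w=\Oh(\mu)$ and $\delta w=\Oh(\eps)$.

\subsection{The Drift}
Let $F_t(y)=M_ty+\eps BU_t\bar H(x)$ be the mean step, and let $F_t^k=F_{t+k-1}\circ\dots\circ F_t$. Following Gelfreich and Vieiro \cite{GV}, we take as drift a linear combination of these iterates. Their maps are close to the identity. Ours need not be, so the coefficients must depend on the momentum.

Write $\theta=\eps t$, and regard $\zeta$ as a function of $(\theta,\delta)$. For $\alpha\in\mathbb N_0^d$, let $\zeta^\alpha$ be the corresponding monomial in the diagonal entries of $\zeta$. Let $\nu$ be the dimension of the space of polynomials of degree at most $7$ in $2d+3$ variables, and set
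\[
Q_0(\lambda)=\prod_{|\alpha|\le7}(\lambda-\zeta^\alpha)^\nu,\qquad Q=Q_0^8 .
\]
Let $P(\lambda)=\sum_kc_k(\theta,\delta)\lambda^k$ be the Hermite interpolation polynomial of $\log\lambda$ at the zeros of $Q$. We define
\begin{equation}\label{drift}
b(t,y)=\sum_kc_k(\eps t,\delta)F_t^k(y).
\end{equation}
Fix a circle in the right half-plane that encloses $[a^7,1]$. For $\lambda$ inside it, Hermite's formula reads
\begin{equation}\label{hermite}
\log\lambda-P(\lambda)=\frac{Q(\lambda)}{2\pi i}\oint\frac{\log z}{(z-\lambda)Q(z)}\,dz .
\end{equation}
Thus the $c_k$ and all their derivatives are bounded for $\theta\in\R$ and $\delta$ in a neighborhood of $[0,1]$, even where nodes coincide.

\begin{lemma}\label{flow}
Let $\Phi_t$ be the flow of $\dot y=b(\cdot,y)$ from time $t$ to time $t+1$. Then $\Phi_t(y)-F_t(y)=\Oh(\eps^4)$.
\end{lemma}
\begin{proof}
We use the classical device of taking the logarithm of a map on jets (cf.\ \cite{Takens}). Treat $(\theta,y,\eps,\delta)$ as independent variables and consider the map
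\[
\mathbf F(\theta,y,\eps,\delta)=(\theta+\eps,F,\eps,\delta).
\]
Let $o$ be a point with $\eps=0$ and with either $w=0$ or $\delta=0$. Then $o$ is a fixed point of $\mathbf F$, and the eigenvalues of $\nabla\mathbf F(o)$ are $1$ and the entries of $\zeta$. Composition with $\mathbf F$ is an automorphism $\T$ of the $\nu$-dimensional algebra of $7$-jets of functions at $o$. Its eigenvalues are among the positive numbers $\zeta^\alpha$, $|\alpha|\le7$, evaluated at $o$.

For jets $f$ and $g$, each coefficient of $\T^s(fg)-(\T^sf)(\T^sg)$ is an exponential polynomial in $s$ with real exponents. It vanishes at all integers, and hence identically. Differentiating at $s=0$ shows that $\log\T$ is a derivation.

Now keep $\T$ fixed and let the parameters $(\theta,\delta)$ in $Q_0$ and $P$ vary. By the Cayley--Hamilton theorem, $Q_0(\T)=0$ at the parameters of $o$. Thus $Q(\T)=Q_0(\T)^8$ vanishes there to order $8$. By \eqref{hermite}, so does $P(\T)-\log\T$. Since $b^i=\sum_kc_k\,y^i\circ\mathbf F^k$, the $7$-jet of $b^i$ at $o$ is $(\log\T)y^i$. Also $(\log\T)\theta=\eps$ and $(\log\T)\eps=(\log\T)\delta=0$.

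The vector field $(\eps,b,0,0)$ vanishes at $o$, because $P(1)=0$. It therefore induces a derivation of the jet algebra. This derivation agrees with $\log\T$ on the coordinate functions, so the two are equal. Hence the time-one map of the field acts on jets as $\T$. In other words, $\Phi-F$ vanishes to order $8$ at every such point $o$.

The field $b$ is uniformly Lipschitz in $y$. Its derivatives in all variables grow at most polynomially in $y$, uniformly for $\theta\in\R$ and $\eps,\delta\in[0,1]$. The same growth bound then holds for the derivatives of $\Phi-F$. Taylor's theorem in $(\eps,w)$ gives $\Phi-F=\Oh(\mu^8)$, and Taylor's theorem in $(\eps,\delta)$ gives $\Phi-F=\Oh(\delta^8)$. Finally, $\min(\mu,\delta)^8\le(\mu\delta)^4=\eps^4$.
\end{proof}

Let $\Lambda_t=-\log\zeta_t$, whose entries lie in $[a\delta,C\delta]$, and let $A_t=\log M_t$. Explicitly,
\begin{equation}\label{logM}
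A_ty=(K_t\Lambda_tw,\,-\Lambda_tw),\qquad |K_t\Lambda_t-\delta I|\le C\delta^2,\qquad|\dot A_t|\le C\eps\delta .
\end{equation}

\begin{lemma}\label{structure}
We have
\[
b(t,y)=A_ty+\eps\bigl(\delta\phi_1(t,x,\delta w),\ \phi_2(t,x,\delta w)\bigr),
\]
where $\phi_j(t,0,0)$ and the first two spatial derivatives of $\phi_j$ are uniformly bounded. In particular, \textnormal{(M1)} holds.
\end{lemma}
\begin{proof}
For $j\le\deg P$,
\[
F_{t+j}(y)-M_ty=B\bigl[(\zeta_{t+j}-\zeta_t)w+\eps U_{t+j}\bar H(x)\bigr]=:\eps B\psi_j(y).
\]
Since $|\zeta_{t+j}-\zeta_t|\le C\eps\delta$, the function $\psi_j$ obeys the stated bounds in the variables $(x,\delta w)$. So does the map $F_t^j$, when its argument and its value are both written in these variables. Now
\[
F_t^k(y)=M_t^ky+\eps\sum_{j<k}M_t^{k-1-j}B\,\psi_j(F_t^j(y)).
\]
The two blocks of $M_t^{k-1-j}B$ are bounded by $C\delta$ and $C$, respectively. Finally $P(M_t)=A_t$, because $Q(M_t)=0$.
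\end{proof}

\subsection{The Noise}
Let $\mathcal N$ be the compensated Poisson random measure on $\R\times\Gamma$ with intensity $dt\otimes\mathbb P(d\gamma)$. In the Gaussian version, $\mathcal N$ is the white noise with the same covariance, as in \cite{GKK}. For $s\in[0,1]$ define
\[
R_t(s)=\begin{pmatrix}-K_t\\ I\end{pmatrix}\bigl(\Lambda_t\zeta_t^{1-s}(I-\zeta_t)^{-1}-I\bigr),\qquad \tilde B_t=B+R_t(1).
\]
Then
\begin{equation}\label{R}
|R_t(s)|\le C\delta,\qquad\int_0^1R_t(s)\,ds=0,\qquad e^{(1-s)A_t}\tilde B_t=B+R_t(s).
\end{equation}
The last identity holds because both sides have the same lower block and the same image under $\pi_t$. We also have $|\tilde B_t\omega|_*\le C\delta|\omega|$ and $|\frac{d}{dt}\tilde B_t|\le C\eps\delta$. Our model is
\begin{equation}\label{sde}
\begin{aligned}
dY_t&=b(t,Y_t)\,dt+\eps\tilde B_t\int_\Gamma\Xi_\gamma(t,Y_{t-})\,\mathcal N(dt,d\gamma),\\
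\Xi_\gamma(t,y)&=U_{t-1/2}\,(H_\gamma-\bar H)(x-\delta w/2).
\end{aligned}
\end{equation}

We use three standard facts; see \cite{Kunita}. An equation with these Lipschitz coefficients has a unique solution, which is Markov and has locally bounded moments of every order. For predictable $f$, $p\ge2$ and an interval $J$ of length at most one,
\begin{equation}\label{kunita}
\E\Bigl|\int_{J\times\Gamma}f\,d\mathcal N\Bigr|^p\le C_p\,\E\int_{J\times\Gamma}|f|^p\,dt\,\mathbb P(d\gamma).
\end{equation}
For deterministic $f$ and $j\in\{2,3\}$, the $j$-th moment tensor of $\int f\,d\mathcal N$ is $\int f^{\otimes j}\,dt\,\mathbb P(d\gamma)$, except that the third moment is zero in the Gaussian version.

\begin{lemma}\label{moments}
For each $p\ge2$ and small $h$, the solution of \eqref{sde} started from $y$ at time $s$ satisfies $\|\rho(Y_t)\|_p\le C_p\,\rho(y)$ for $0\le t-s\le N$.
\end{lemma}
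\begin{proof}
We have $\pi_tA_t=0$. By Lemma \ref{structure}, the process $(\pi_tY_t,W_t)$ therefore has the linear drift $-\operatorname{diag}(0,\Lambda_t)$, plus drift and noise coefficients equal to $\eps$ times functions of linear growth. Let $\beta_k=\sup_{s\le t\le s+k}\|1+|Y_t|\|_p$. Variation of constants, with \eqref{kunita} on each unit interval, gives
\[
\beta_k\le C(1+|y|)+C\eps\sum_{j=1}^k\beta_j .
\]
Hence $\beta_k\le C(1+|y|)$ for $k\le N+1$. The same formula for $W$ alone gives
\[
\|W_t\|_p\le|w|+C\eps(1+|y|)\sum_{j\ge0}e^{-a\delta j}\le|w|+C\mu(1+|y|).\qedhere
\]
\end{proof}

\begin{lemma}\label{onestep}
Let $\|g\|\le1$ and $\xi=U_t(H_\gamma-\bar H)(x)$. In each of the cases listed in part 2 of Theorem \ref{thm},
\[
\E_{t,y}\,g(Y_{t+1})-S_t^1g(y)=\frac{\eps^2}{2}\int_0^1\E\,\nabla^2g(F_t(y))[R_t(s)\xi,R_t(s)\xi]\,ds+\Oh(\eps^3\delta).
\]
\end{lemma}
\begin{proof}
Let $\varphi_s$ solve $\dot\varphi_s=b(t+s,\varphi_s)$ with $\varphi_0=y$, and put $\eta_s=Y_{t+s}-\varphi_s$ for $s\in[0,1]$.

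\textit{1. The fluctuation.} The noise coefficient has size $\Oh(\eps\delta)$ in the norm $|\cdot|_*$. Thus (M1), \eqref{kunita} and Gronwall's inequality give $|\eta_s|_*=\Oh(\eps\delta)$, and so $\eta_s=\Oh(\eps)$. By Lemma \ref{structure},
\[
\tfrac{d}{ds}\E\eta_s=\nabla b(t+s,\varphi_s)\,\E\eta_s+\Oh(\eps\,\E|\eta_s|_*^2).
\]
Hence $\E\eta_1=\Oh(\eps^3\delta^2)$. Lemma \ref{structure}, \eqref{logM} and the bounds on $\tilde B$ also give
\begin{align*}
b(t+s,Y_{t+s})-b(t+s,\varphi_s)&=A_t\eta_s+\Oh(\eps^2\delta),\\
\eps\tilde B_{t+s}\Xi_\gamma(t+s,Y_{t+s})&=\eps\tilde B_t\Xi_\gamma(t+s,\varphi_s)+\Oh(\eps^2\delta).
\end{align*}
By variation of constants and \eqref{R},
\begin{equation}\label{eta}
\eta_1=\eps\int_{(0,1]\times\Gamma}f_\gamma(s)\,\mathcal N(t+ds,d\gamma)+\Oh(\eps^2\delta),
\end{equation}
with the deterministic integrand $f_\gamma(s)=(B+R_t(s))\,\Xi_\gamma(t+s,\varphi_s)$.

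\textit{2. The integrand.} By Lemma \ref{structure} and \eqref{logM}, we have $\varphi_s-y=\Oh(\eps)$, and the first block of $\dot\varphi_s$ is $\delta w+\Oh(\eps\delta)$. In $\Xi_\gamma(t+s,\varphi_s)$, the function $H_\gamma-\bar H$ is therefore evaluated at $x+(s-\frac12)\delta w+\Oh(\eps\delta)$, and $u$ is evaluated at $\eps t+(s-\frac12)\eps$. Since $\eps^2\le\eps\delta$, Taylor's theorem gives
\[
f_\gamma(s)=B\xi+R_t(s)\xi+(s-\tfrac12)B\xi'+\Oh(\eps\delta),
\]
where $\xi'=\Oh(\eps)$ does not depend on $s$. The second and third terms integrate to zero over $s$. Consequently
\begin{align*}
\int_0^1\E f_\gamma(s)^{\otimes2}ds&=\E(B\xi)^{\otimes2}+\int_0^1\E(R_t(s)\xi)^{\otimes2}ds+\Oh(\eps\delta),\\
\int_0^1\E f_\gamma(s)^{\otimes3}ds&=\E(B\xi)^{\otimes3}+\Oh(\delta).
\end{align*}

\textit{3. Comparison.} The chain has $y_1-F_t(y)=\eps B\xi$. By Lemma \ref{flow}, the model has $Y_{t+1}-F_t(y)=\eta_1+\Oh(\eps^4)$. By steps 1 and 2, the first three moment tensors of these two vectors agree up to $\Oh(\eps^3\delta)$, apart from the term $\eps^2\int_0^1\E(R_t(s)\xi)^{\otimes2}ds$. In the Gaussian version the third moments differ by a further $\eps^3\E(B\xi)^{\otimes3}$, which is $\Oh(\eps^3\delta)$ in the cases considered. Both vectors are $\Oh(\eps)$. Expanding $g$ about $F_t(y)$ to third order leaves a remainder $\Oh(\eps^4)=\Oh(\eps^3\delta)$, and the claim follows.
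\end{proof}

\subsection{Proof of Theorem \ref{thm}, Upper Bound}
Let $\|g\|\le1$ and $g_k=S_{s+k}^{n-k}g$. By Lemma \ref{deriv}, $\|g_k\|\le C$. Telescoping gives
\[
\E_{s,y}\,g(Y_{s+n})-S_s^ng(y)=\sum_{k=1}^n\E_{s,y}\bigl[g_k(Y_{s+k})-S^1_{s+k-1}g_k(Y_{s+k-1})\bigr].
\]
Apply Lemma \ref{onestep} to the $k$-th term, conditionally on $Y_t$ with $t=s+k-1$. For $r\in[0,1]$, the vector $R_t(r)\xi$ is $\Oh(\delta)$. Replacing $K_t$ by $K_{t+1}$ in its definition moves it by $\Oh(\eps\delta)$ and puts it in $\ker\pi_{t+1}$. By part 2 of Lemma \ref{deriv} and $\eps\le\mu$, the $k$-th term is at most
\[
C\bigl[\eps^2\delta^2(e^{-a\delta(n-k)}+\mu)+\eps^3\delta\bigr]\,\E_{s,y}\,\rho(Y_t)^q
\]
in absolute value, for a fixed $q\ge2$. Lemma \ref{moments} gives (M2) for this $q$, and Lemma \ref{structure} gives (M1). Summing over $k$, we obtain
\[
\Err\le C\bigl[\eps^2\delta^2(\delta^{-1}+N\mu)+N\eps^3\delta\bigr]\le C\eps^2\delta=Ch^2/\delta .
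\]
This proves part 2. \qed

\section{Test Functions of a Single Iterate}\label{position}
We now prove Theorem \ref{thmpos}. Since the momentum is nonzero, the second moments of three successive iterates determine those of the pair.

Here $\delta=1$ and $\eps=\mu=h$, and $\Err$ denotes the error over the test functions $x^i$ and $(x^i)^2$. Start the model at $(x_*,0)$, so that \eqref{markov} holds for these functions. As before, assume $\Err\le\vartheta h^2$ with $\vartheta$ small, and take $h$ so small that $N\ge10$.

Fix $t\in[0,7]$ and a coordinate $i$. For $k=0,1,2$, the chain started from $y'=(x',w')$ at time $t+1$ has $i$-th position
\[
x'^i+\lambda_kw'^i+h\psi_k(y')
\]
after $k$ steps, where $\lambda_0=0$, $\lambda_1=\zeta^i_{t+1}$ and $\lambda_2=\zeta_{t+1}^i(1+\zeta_{t+2}^i)$. The random functions $\psi_k$ are uniformly Lipschitz, and $\|\psi_k(0)\|_2\le C$. The numbers $\lambda_k$ lie in $[0,2]$ and are at least $a^2$ apart.

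Given $y=(x,w)$, define the function of position $g_k(\tilde x)=(\tilde x^i-x^i-h\E\psi_k(y))^2$. Splitting into squared mean and variance, and using $|w|\le h\rho(y)$, we find
\begin{multline}\label{quad}
\bigl|S_{t+1}^kg_k(y')-(x'^i-x^i+\lambda_kw'^i)^2-h^2\operatorname{Var}\psi_k(y)\bigr|\\
\le Ch\bigl(|y'-y|+h\rho(y)\bigr)^2 .
\end{multline}
Take $y=Y_t$. For $y'$ take either $Y_{t+1}$, or the result $y_1=(x_1,w_1)$ of one step of the chain from $Y_t$. In both cases $\E|y'-y|^2\le Ch^2$. For the model, this follows from \eqref{markov} for the $X$ component and from (M2) for the $W$ component. The right side of \eqref{quad} thus has expectation at most $Ch^3$.

The function $g_k$ is a quadratic polynomial in $\tilde x^i$. Its coefficients are $\F_t$-measurable, and those of the nonconstant terms are bounded by $C\rho(Y_t)$. By \eqref{markov}, both
\[
\E\,S^k_{t+1}g_k(Y_{t+1})\qquad\text{and}\qquad\E\,S_{t+1}^kg_k(y_1)=\E\,S_t^{k+1}g_k(Y_t)
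\]
lie within $C\Err$ of $\E g_k(X_{t+1+k})$. Together with \eqref{quad}, this shows that the quadratic polynomial
\[
\lambda\longmapsto\E(X^i_{t+1}-X^i_t+\lambda W^i_{t+1})^2-\E(x_1^i-X_t^i+\lambda w_1^i)^2
\]
is bounded by $C(\Err+h^3)$ in absolute value at $\lambda_0,\lambda_1,\lambda_2$. By Lagrange interpolation, a bound of the same form holds at $\lambda=-1$. There the second term vanishes and the first is $\E(D_{t+1}^i)^2$. Hence
\[
\E|D_{t+1}|^2\le C(\Err+h^3),\qquad t\in[0,7].
\]

The proof of \eqref{noise} used only the test functions now available. It gives $ch^2\le\V_k(X_{k+1})\le Ch^2$ for $k\le7$, as in Section \ref{lowerproof}. Also $\V_k(Z_{k+1})\le\E|D_{k+1}|^2\le Ch^2$. Thus $ch^2\le\sigma_k^2\le Ch^2$, and Proposition \ref{lag} with $n=8$ yields $\Err+h^3\ge ch^2$. For small $h$ this proves Theorem \ref{thmpos}. \qed

\section{Conclusion}
Among Markov models of the pair of iterates with Lipschitz drift and bounded moments, the best weak error for momentum SGD has order $h^2/(1-\zeta)$. Second order can therefore be reached for scheduled, coordinate-wise momentum that stays away from $0$ and $1$, and it cannot be exceeded on any smooth problem with noise. The lower bound of Theorem \ref{thm} also holds for Nesterov's update under (A1). One replaces $H_\gamma(x)$ by $H_\gamma(x+\delta\zeta_tw)$, which leaves Lemma \ref{deriv} and the lag identity intact and shifts the argument of $\Sigma$ in \eqref{noise} by at most $\eps\rho(Y_k)$.

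Our error is the maximum over all steps, as in \cite{LTE} and in the second order statement of \cite{Lu}. We make no claim about the error at the final time alone. We also leave open whether (M1) can be removed for continuous models, and whether Theorem \ref{thmpos} extends to $\delta\to0$.

\end{document}
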